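\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Css}{C_{0,ss}}

\title{Universality of Generalised Preferential Kernels\\ by Halving the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of \citet{chau2022} that a
$c_0$-universal kernel on a locally compact Hausdorff space induces a
\emph{generalised preferential kernel} which is universal for skew-symmetric
functions. Earlier arguments go through signed measures or the
Stone--Weierstrass theorem. Ours uses neither. One explicit product of bump
functions, which records only who beats whom, removes half of the
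approximation error, and repeating this step proves the theorem in its full
generality. We also show that the hypothesis on the base kernel is necessary.
\end{abstract}

\section{Introduction}

Preferences between pairs of items need not come from a ranking: rock beats
scissors, scissors beat paper, and paper beats rock. A model which allows such
cycles describes a duel between $x$ and $y$ by a skew-symmetric function,
$g(x,y)=-g(y,x)$, which is positive when $x$ is favoured. \citet{chau2022}
place a Gaussian process prior on $g$. Their main theorem justifies its
covariance kernel by showing that the associated reproducing kernel Hilbert
space (RKHS) uniformly approximates every continuous skew-symmetric function
vanishing at infinity. We show that very little is needed to prove this.

This note makes two contributions:
\begin{enumerate}
\item We prove the theorem, with no added hypothesis, from the reproducing
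property and the existence of bump functions. The proof consists of one finite
cover and one formula. It quotes no approximation theorem, no duality theorem
and no result on product kernels.
\item We add a short converse, which shows that universality of the base kernel
cannot be weakened.
\end{enumerate}

Section~\ref{sec:background} fixes the setting and reviews earlier proofs.
Section~\ref{sec:method} states the results and explains the construction,
Section~\ref{sec:examples} illustrates it, and Section~\ref{sec:conclusion}
concludes. The complete proof is Appendix~\ref{app:main}.

\section{Background}\label{sec:background}

Let the items form a locally compact Hausdorff space $\X$. All functions are
real-valued and $\|\cdot\|$ is the uniform norm. A continuous function $f$
\emph{vanishes at infinity} if $\{|f|\ge t\}$ is compact for every $t>0$. Such
functions on $\X$ form the Banach space $C_0(\X)$, and $\Css$ denotes the
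closed subspace of skew-symmetric functions in $C_0(\X\times\X)$. The RKHS of a
kernel $\kappa$ is written $\Hs_\kappa$, and the functions $\kappa(\cdot,z)$
are its \emph{sections}.

The model of \citet{chu2005} takes $g(x,y)$ to be a difference of utilities,
which excludes cycles. To admit them, \citet{pahikkala2010} start from a base
kernel $k$ on $\X$ and form, up to a constant factor, the kernel
\begin{equation}\label{eq:kE}
k_E((u,u'),(v,v'))=k(u,v)k(u',v')-k(u,v')k(u',v).
\end{equation}
This is the generalised preferential kernel of \citet{chau2022}.

One line of work proves universality of $k_E$ by first approximating \emph{all}
continuous functions of two variables. On compact metric spaces,
\citet{waegeman2012} use the Stone--Weierstrass theorem to show that
$k\otimes k$ is universal, and then pass to skew-symmetric functions (their
Theorem~III.4). Versions of this last step for other kernels appear in
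\citet{pahikkala2015} and \citet[Proposition~3.8]{klus2021}. With the locally
compact form of Stone--Weierstrass, the argument extends to our setting. This
extension is the simplest earlier route known to us, and we take it as the
benchmark.

A second line works with measures. \citet{sriperumbudur2011} characterise
$c_0$-universality by integral strict positive definiteness on finite signed
Radon measures, using the Hahn--Banach and Riesz representation theorems. By
this method \citet[Theorem~5]{szabo2018} show, on locally compact Polish
spaces, that a product of $c_0$-kernels is $c_0$-universal exactly when its
factors are. \citet{chau2022} build on the same characterisation to treat $k_E$
on every locally compact Hausdorff space. For their method we rely on the
account in their Section~3.1, not having seen their appendix.

The devices we use are classical. Removing a fixed fraction of the error and
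iterating is the scheme of the usual proof of the Tietze extension theorem
\citep[Theorem~35.1]{munkres2000}. The expression $1-\prod_i(1-\varphi_i)$ is
familiar from the construction of partitions of unity
\citep[Theorem~2.13]{rudin1987}, and products over a finite cover also appear
in the proof of Stone--Weierstrass by \citet{brosowski1981}. Our contribution
is to combine these devices with skew-symmetry so that they prove the theorem
directly.

\section{Methodology}\label{sec:method}

\subsection{Universality of generalised preferential kernels}

The two notions of universality below are those of \citet{sriperumbudur2011}
and \citet{chau2022}, respectively.

\begin{definition}[Universality]
A kernel $k$ on $\X$ is a \emph{$c_0$-kernel} if it is bounded and its sections
lie in $C_0(\X)$. It is \emph{$c_0$-universal} if, in addition, $\Hs_k$ is
uniformly dense in $C_0(\X)$. A kernel on $\X\times\X$ is
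\emph{ss-$c_0$-universal} if its RKHS is a uniformly dense subspace of $\Css$.
\end{definition}

\begin{theorem}[\citealp{chau2022}, Theorem 1]\label{thm:main}
For every locally compact Hausdorff space $\X$ and every $c_0$-universal kernel
$k$ on $\X$, the kernel $k_E$ in \eqref{eq:kE} is ss-$c_0$-universal.
\end{theorem}

The proof, in Appendix~\ref{app:main}, needs no metric or countability
assumption on $\X$ and no joint continuity of $k$. The following converse is
proved separately in Appendix~\ref{app:converse}.

\begin{proposition}[Converse]\label{prop:converse}
Let $k$ be a $c_0$-kernel on a locally compact Hausdorff space with at least
two points. If $k_E$ is ss-$c_0$-universal, then $k$ is $c_0$-universal.
\end{proposition}

\subsection{Halving the error}

The idea is to settle for a very crude approximation. Suppose $g$ takes values
in $[-2,2]$, and call $(x,y)$ a \emph{clear win} if $g(x,y)\ge1$. To come within
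distance $1$ of $g$, it is enough to answer $+1$ on clear wins, $-1$ on clear
losses, and anything in $[-1,1]$ elsewhere, provided the answer never favours
the loser.

Finitely many true rules of the form ``every item in $A_i$ beats every item in
$B_i$'' account for all clear wins, by compactness. Let $q(x,y)$ be a continuous
version of the statement ``some rule says that $x$ beats $y$''. Then
$q(x,y)-q(y,x)$ is an answer of the required kind. By inclusion--exclusion it
is a sum of terms $f(x)h(y)-h(x)f(y)$, which is exactly the shape of the
sections of $k_E$.

\subsection{Comparison with earlier proofs}

The substance of Theorem~\ref{thm:main} is the passage from functions of one
item to functions of two. The benchmark proof delegates this passage to
Stone--Weierstrass. In its usual proof, that theorem requires a polynomial
approximation of $|t|$, closure under maxima and minima, two nested compactness
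arguments and, for $C_0$, a compactification. The passage can also be made by
the classical method of \citet{dieudonne1937}: find a cover on which $g$
oscillates by less than $\varepsilon$, build a subordinate partition of unity,
and interpolate sampled values of $g$. In either case one skew-symmetrises
afterwards.

Here the passage is proved in full by formula \eqref{eq:q} and a check of two
cases. There is no oscillation estimate, partition of unity or interpolation.
The construction sees $g$ only through the sets $\{g\ge1\}$ and $\{g>0\}$, and
skew-symmetry takes care of the negative values. Measures, duality and the
kernel $k\otimes k$ do not appear.

\section{Examples}\label{sec:examples}

We write $(f\wedge h)(x,y)=f(x)h(y)-h(x)f(y)$, and $w$ for the crude
approximation above.

\paragraph{A cycle} On a discrete space, indicators of finite sets serve as
bump functions. For rock-paper-scissors on $\{1,2,3\}$, the three rules are
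disjoint and give
\[
w=\mathbf 1_{\{1\}}\wedge\mathbf 1_{\{2\}}
 +\mathbf 1_{\{2\}}\wedge\mathbf 1_{\{3\}}
 +\mathbf 1_{\{3\}}\wedge\mathbf 1_{\{1\}}.
\]

\paragraph{Overlapping rules} The rules ``$1$ beats $2$ and $3$'' and ``$1$ and
$2$ beat $3$'' both apply to the pair $(1,3)$, so adding them would count it
twice. The product in \eqref{eq:q} corrects for this and keeps $|w|\le1$:
\[
w=\mathbf 1_{\{1\}}\wedge\mathbf 1_{\{2,3\}}
 +\mathbf 1_{\{1,2\}}\wedge\mathbf 1_{\{3\}}
 -\mathbf 1_{\{1\}}\wedge\mathbf 1_{\{3\}}.
\]

\paragraph{Euclidean covariates} On $\mathbb R^d$, the function
$x\mapsto\min\{1,\max\{0,2-|x-a|/r\}\}$ with small $r>0$ is a bump at $a$. Thus
on Euclidean and discrete spaces, the domains which motivated
\citet{chau2022}, even Urysohn's lemma is unnecessary.

\section{Conclusion and Discussion}\label{sec:conclusion}

Generalised preferential kernels are universal because they can approximate the
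pattern of clear wins of any preference function, and doing so halves the
error. The argument is qualitative, like the theorem itself. The error after
$m$ rounds is at most $2^{-m}\|g\|$, but we give no bound on the number of
kernel sections used or on the RKHS norm of the approximant. Such bounds would
call for further assumptions on $g$ and $k$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two standard facts.
\begin{itemize}
\item[(a)] \emph{For a bounded kernel $\kappa$, the space $\Hs_\kappa$ and the
span of the sections have the same uniform closure.} Indeed, the span is dense
in the RKHS norm, and $|f(z)|\le\|f\|_{\Hs_\kappa}\sqrt{\kappa(z,z)}$.
\item[(b)] \emph{If $A\subseteq\X$ is open and $a\in A$, there is a bump
function $f\in C_0(\X)$ with $0\le f\le1$, $f=1$ near $a$ and $f=0$ outside
$A$.} This is Urysohn's lemma \citep[2.7 and 2.12]{rudin1987}.
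\end{itemize}

\begin{proof}
Let $V$ be the uniform closure of $\Hs_{k_E}$. We must show that $V=\Css$.

\medskip\noindent
\emph{Step 1: $V\subseteq\Css$, and $V$ contains all wedges.}
The wedge $(f\wedge h)(x,y)=f(x)h(y)-h(x)f(y)$ is a bilinear map from
$C_0(\X)\times C_0(\X)$ to $\Css$, continuous because
$\|f\wedge h\|\le2\|f\|\|h\|$. By (a), $V$ is the closed span of the sections
\[
k_E(\cdot,(v,v'))=k(\cdot,v)\wedge k(\cdot,v'),
\]
so $V\subseteq\Css$. By (a) and the hypothesis, the $k(\cdot,v)$ span a dense
subspace of $C_0(\X)$. Hence $f\wedge h\in V$ for all $f,h\in C_0(\X)$.

\medskip\noindent
\emph{Step 2: if $g\in\Css$ and $\|g\|\le2$, then $\|g-w\|\le1$ for some
$w\in V$.}
Each point of $\{g\ge1\}$ lies in an open rectangle on which $g>0$. So (b) gives
bump functions $f,h$ such that $f(x)h(y)$ is $1$ near that point and $0$
wherever $g\le0$. As $\{g\ge1\}$ is compact, there are finitely many such pairs
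$(f_i,h_i)$ with some $f_i(x)h_i(y)$ equal to $1$ at each of its points. Put
\begin{equation}\label{eq:q}
q(x,y)=1-\prod_i\bigl(1-f_i(x)h_i(y)\bigr),\qquad w(x,y)=q(x,y)-q(y,x),
\end{equation}
an empty product being $1$. Multiplying out,
\[
w=\sum_{I\ne\emptyset}(-1)^{|I|+1}
\Bigl(\prod_{i\in I}f_i\Bigr)\wedge\Bigl(\prod_{i\in I}h_i\Bigr),
\]
so $w\in V$ by Step~1. Also $0\le q\le1$, with $q=1$ where $g\ge1$ and $q=0$
where $g\le0$.

Since $g$ and $w$ are skew-symmetric, it suffices to bound $|g-w|$ at pairs
with $g(x,y)\ge0$. There $g(y,x)\le0$, so $w(x,y)=q(x,y)$. Either
$g(x,y)\in[1,2]$ and $w(x,y)=1$, or both numbers lie in $[0,1]$. In each case
they differ by at most $1$.

\medskip\noindent
\emph{Step 3: repeat.}
By scaling Step~2, every $g\in\Css$ has some $w\in V$ with
$\|g-w\|\le\frac12\|g\|$. The residual $g-w$ is again in $\Css$, so by induction
$g$ is within $2^{-m}\|g\|$ of $V$ for every $m$. As $V$ is closed, $g\in V$.
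\end{proof}

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

\begin{proof}
Let $U$ be the uniform closure of $\Hs_k$, so that $U\subseteq C_0(\X)$ by (a).
For $a\in\X$, the continuous linear map $g\mapsto g(\cdot,a)$ sends each section
of $k_E$ to a linear combination of two sections of $k$. By (a) and the
hypothesis, it therefore sends all of $\Css$ into $U$. If $f\in C_0(\X)$
vanishes at $a$ and $h$ is a bump function with $h(a)=1$, then
$f=(f\wedge h)(\cdot,a)\in U$. Thus $U$ contains every member of $C_0(\X)$ that
has a zero.

Now take $a\ne b$ and a bump function $h$ with $h(a)=1$ and $h(b)=0$. Any
$f\in C_0(\X)$ is the sum of $fh$, which vanishes at $b$, and $f-fh$, which
vanishes at $a$. Hence $U=C_0(\X)$.
\end{proof}

\end{document}
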